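\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ICG}{\mathrm{IC_G}}
\newcommand{\ICR}{\mathrm{IC_R}}
\newcommand{\AG}{\mathrm{A_G}}
\newcommand{\AR}{\mathrm{A_R}}
\newcommand{\ARr}{\mathrm{A}_{\mathrm R}^{(r)}}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\clip}{\operatorname{clip}}

\title{Adaptivity as Memory:\\
Queries, Weights and Rounds for ReLU Agents on Sobolev Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kratsios, Neuman and Petersen showed that adaptive queries can help a ReLU-realizable learner
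even when they do not help an unrestricted one. Their example contains a function chosen to
defeat the given weight budget. We ask whether the effect occurs on classical smoothness
classes, and how it depends on the number of rounds of interaction. Consider uniform
approximation on the unit ball of $W^{s,p}([0,1]^d)$, and put $\alpha=s/d$ and
$\beta=\alpha-1/p>0$. With $N$ queries and $m$ weights, the optimal error has order
$N^{-\beta}+m^{-\beta}$ for in-context learners and $N^{-\beta}+m^{-\alpha}$ for agents, with no
logarithmic factors. For agents with $r$ rounds it has order
$N^{-\beta}+m^{-\min\{r\beta,\alpha\}}$, up to a factor $m^{\varepsilon}$. Thus $r$ rounds
multiply the order of convergence in $m$ by $r$, until the order of the manifold widths is
reached. The agents obtain this gain by storing numbers in the locations of their own queries.
\end{abstract}

\section{Introduction}

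A model that interacts with an environment sees two things in its context: the answers it has
received and the questions it has asked. The answers carry information about the task. The
questions were computed by the model, so they can carry intermediate results. We measure what
this second channel is worth in approximation theory.

We work in the framework of Kratsios, Neuman and Petersen~\cite{KNP}. An in-context learner
samples a task at fixed points, while an agent chooses each point from the preceding context.
Either learner may use arbitrary maps ($\ICG$, $\AG$) or ReLU networks with at most $m$ weights
($\ICR$, $\AR$). One of the findings of~\cite{KNP} is a \emph{realizability-only advantage}:
there are task families with
\begin{equation}\label{eq:pattern}
\ICG=\AG\qquad\text{and}\qquad \ICR<\AR .
\end{equation}
The family used there depends on $m$. It contains the values of a function that no network with
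$m$ weights can approximate, and the agent looks these values up. This leads to our question:
\emph{does \eqref{eq:pattern} hold on an ordinary smoothness class, and if so, how much is each
round of interaction worth?}

We answer it for the unit ball of the Sobolev space $W^{s,p}([0,1]^d)$, where $s\in\mathbb N$,
$1\le p<\infty$ and $s>d/p$. Write
\[
\alpha=\frac sd,\qquad \beta=\frac sd-\frac1p .
\]
With $N$ queries, the optimal worst-case errors in the uniform norm have the following orders.

\begin{center}
\begin{tabular}{lll}
\hline
\textbf{Learner} & \textbf{Optimal error} & \textbf{Sharp up to}\\
\hline
general, in-context or agentic & $N^{-\beta}$ & constants\\
ReLU in-context & $N^{-\beta}+m^{-\beta}$ & constants\\
ReLU agent with $r$ rounds & $N^{-\beta}+m^{-\min\{r\beta,\alpha\}}$
  & $m^{\varepsilon}$, for every $\varepsilon>0$\\
ReLU agent & $N^{-\beta}+m^{-\alpha}$ & constants\\
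\hline
\end{tabular}
\end{center}

The first row is classical, and the second follows by standard methods. The last two rows are
our contribution. They have three consequences.
\begin{itemize}
\item \emph{No hard function is needed.} Each of these Sobolev balls satisfies
\eqref{eq:pattern} for all large $m$, as soon as $N$ exceeds a constant multiple of $m$; see
Section~\ref{s:advantage}.
\item \emph{No additional parameters are needed.} The optimal rate is attained by an agent that
cycles through a constant number of networks, with $m$ weights in total; see
Section~\ref{s:advantage}.
\item \emph{Every round counts, up to an explicit limit.} The order of convergence in $m$
increases strictly for exactly $\lceil sp/(sp-d)\rceil$ rounds; see Section~\ref{s:rounds}.
\end{itemize}

For example, take $H^2([0,1]^3)$ and $N\ge m^4$. One, two, three and four rounds give the orders
$\frac16$, $\frac13$, $\frac12$ and $\frac23$, and further rounds do not increase the order. To
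reach error $\eta$, all learners need about $\eta^{-6}$ queries. An in-context learner also
needs about $\eta^{-6}$ weights, whereas an agent needs only about $\eta^{-3/2}$.

\section{Related work}

\paragraph{In-context and agentic learning.}
The closest work is~\cite{KNP}, whose separations use task families designed for the purpose.
Rates for in-context regression on smoothness classes are known for transformers with noisy,
randomly placed samples~\cite{KNS,Ching}. There the learner does not choose its samples. Wu,
Wang and Yao~\cite{WWY} compile given interactive algorithms into transformers. We know of no
earlier matching bounds for realizable agents on a smoothness class, with or without a limit on
the number of rounds.

\paragraph{Sampling and nonlinear widths.}
Adaption does not help unrestricted learners on convex symmetric classes~\cite{Bak,GM}, and
$N^{-\beta}$ is the optimal sampling rate~\cite{NT}. The faster rate $m^{-\alpha}$ is that of
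the manifold widths~\cite{DHM,DKLT}. We take from these two papers the Borsuk--Ulam lower bound
and the idea of thresholding a multiscale expansion. D\~ung~\cite{Dung} attains this rate from
point values whose locations are selected using the whole function. Deep ReLU networks with $m$
weights even attain $m^{-2\alpha}$ if the weights may depend arbitrarily on the
function~\cite{Siegel}. In these upper bounds the cost of finding the approximant is not
counted. Here the weights are the same for all tasks, and the search must be carried out by
small networks within the query budget.

\paragraph{Scratchpads and rounds.}
That a model can compute more by rereading its own output is the idea behind scratchpads and
chain of thought~\cite{Nye,MS}. Our agents use query locations in this way. Counting the inputs
that can reach an output through $r$ layers of bounded fan-in is a standard argument in parallel
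computation; see~\cite{RVW}. Our main task is to show that this count is attained.

\paragraph{Sparse recovery.}
For that purpose we use sketches built from expanders and bit tests, following
Indyk~\cite{Indyk} and Berinde et al.~\cite{BGIKS}, with the expanders of Guruswami, Umans and
Vadhan~\cite{GUV}. The decoders of~\cite{Indyk,BGIKS} branch on the data and use indirect
addressing. A ReLU network is continuous and can do neither directly, so we construct a
continuous decoder of nearly linear size.

\section{Setup}\label{s:setup}

Let $\X=[0,1]^d$. Fix $s\in\mathbb N$ and $1\le p<\infty$ with $s>d/p$. The task family $\W$ is
the closed unit ball of $W^{s,p}(\X)$, whose elements we identify with continuous functions.
Besides $\alpha$ and $\beta$ we use
\[
\kappa=\frac{\alpha}{\beta}=\frac{sp}{sp-d}>1,\qquad r_*=\lceil\kappa\rceil .
\]
Unless stated otherwise, constants depend only on $d,s,p$. We write $A\asymp A'$ if $A/A'$ is
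bounded above and below by positive constants.

A \emph{network} is a composition of affine maps with a coordinatewise ReLU between consecutive
maps. Its \emph{size} is the number of nonzero weights and biases. It \emph{reads} an input
coordinate if the corresponding column of its first matrix is nonzero. A network of size $m$
therefore reads at most $m$ coordinates.

\begin{definition}[Learners, following \cite{KNP}]
An \emph{agent} with $N$ queries consists of query maps
$q_n:(\X\times\mathbb R)^{n-1}\to\X$, $1\le n\le N$, and a predictor $\widehat F$. On a task $f$
it generates the context entries $(x_n,y_n)$ by
\[
x_n=q_n\bigl((x_i,y_i)_{i<n}\bigr),\qquad y_n=f(x_n),
\]
and returns the function $x\mapsto\widehat F((x_i,y_i)_{i\le N},x)$. It is \emph{realizable with
size $m$} if $\widehat F$ and each $q_n$ is a network of size at most $m$. An \emph{in-context
learner} has fixed query points. It is realizable with size $m$ if $\widehat F$ is a network of
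size at most $m$.
\end{definition}

\begin{definition}[Rounds]
A realizable agent has \emph{at most $r$ rounds} if there is a nondecreasing map
$\rho:\{1,\dots,N\}\to\{1,\dots,r\}$ such that $q_n$ reads only from entries $i$ with
$\rho(i)<\rho(n)$. We denote this regime by $\ARr$.
\end{definition}

The queries within a round can be issued in parallel, and an agent with one round is an
in-context learner. The next definition describes agents that reuse their weights.

\begin{definition}[Cyclic agents]
An agent is \emph{cyclic with period $\Lambda$} if there are networks
$\pi_0,\dots,\pi_{\Lambda-1}$ such that $x_n$ is the output of $\pi_{n\bmod\Lambda}$ on a fixed
number of most recent context entries. Entries with index at most $0$ are taken to be zero. The
\emph{total size} is the sum of the sizes of these networks and of the predictor.
\end{definition}

A cyclic agent of total size $m$ is in particular realizable with size $m$.

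For a regime $\mathsf R$, let $e(\mathsf R)$ be the infimum of
$\sup_{f\in\W}\|\Psi(f)-f\|_{L^\infty(\X)}$ over its learners $\Psi$ with at most $N$ queries
and, in the realizable regimes, size $m$. As in~\cite{KNP}, $\mathsf R_1\le\mathsf R_2$ means
that every learner in $\mathsf R_1$ is matched in worst-case error by one in $\mathsf R_2$. The
symbol $=$ means that this holds in both directions, and $<$ that it holds only in the stated
one. An agent can use constant query maps, so $\ICG\le\AG$, and $\ICR\le\AR$ for $m\ge d$.

Two comments delimit the results.

\begin{remark}
The advantage we prove is computational: our agents ignore the responses to the queries that
they use for storage. It relies on charging each network separately, as in~\cite{KNP}, or on
reusing weights, as cyclic agents do. If the sizes of all $N$ query maps and of the predictor
had to sum to $m$, then at most $m$ entries would be read, and the proof of
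Proposition~\ref{prop:lower} would give an error of at least $cm^{-\beta}$.
\end{remark}

\begin{remark}
As in~\cite{KNP}, the context is exact and the magnitudes of the weights are unrestricted. Our
lower bounds in $m$ concern feed-forward networks. We make no such claim for transformers, which
share weights across the entries of the context.
\end{remark}

\section{Main Results}

\subsection{Three limits on every agent}

An agent is limited by how many points it samples, by how many samples can influence its
predictor, and by how many numbers its predictor can read.

\begin{proposition}\label{prop:lower}
For all $N,m,r\in\mathbb N$,
\[
e(\AG)\ge cN^{-\beta},\qquad e(\ARr)\ge c\,(rm^r)^{-\beta},\qquad e(\AR)\ge cm^{-\alpha}.
\]
The second bound with $r=1$ also holds for $e(\ICR)$.
\end{proposition}

\begin{proof}
Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\|\varphi\|_\infty=1$. Divide $\X$ into $\ell^d$
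equal cubes $Q$, and let $\varphi_Q$ be the copy of $\varphi$ rescaled to $Q$. Then
\begin{equation}\label{eq:bumps}
\|\varphi_Q\|_{W^{s,p}}\le C\ell^{d\beta},\qquad
\Bigl\|\sum_Q a_Q\varphi_Q\Bigr\|_{W^{s,p}}\le C\ell^{s}\max_Q|a_Q| .
\end{equation}
Given at most $n$ points, take the least $\ell$ with $\ell^d>n$. Some cube has none of the
points in its interior. Hence some $g\in\W$ vanishes at all of them and has
$\|g\|_\infty\ge cn^{-\beta}$.

Apply this to the points that an agent queries on the task $0$. The tasks $g$ and $-g$ generate
the same context, so the error on one of them is at least $\|g\|_\infty$. This proves the first
bound.

For the second, let $P_1$ be the set of entries from which the predictor reads. Let $P_{l+1}$
be the set of entries from which the maps $q_n$, $n\in P_l$, read. Then $|P_l|\le m^l$, and
$\rho\le r-l+1$ on $P_l$. So $P_{r+1}$ is empty and $P=\bigcup_lP_l$ has at most $rm^r$
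elements. Choose $g$ to vanish at the points $x_n$, $n\in P$, generated on the task $0$. By
induction on $n\in P$, the $n$th entry is the same for the tasks $0$, $g$ and $-g$. Thus $g$ and
$-g$ receive the same prediction. For an in-context learner, use $P=P_1$.

For the third, note that networks are continuous. By induction, each context entry is a
continuous function of $f\in C(\X)$. Take the least $\ell$ with $\ell^d>m$. By
\eqref{eq:bumps}, $\W$ contains the set $\{\sum a_Q\varphi_Q:\max|a_Q|=c\ell^{-s}\}$, which is a
symmetric sphere of dimension at least $m$. The predictor reads at most $m$ coordinates of the
context. By the Borsuk--Ulam theorem, they agree for some antipodal pair on this sphere. The
error is therefore at least $c\ell^{-s}\ge c'm^{-\alpha}$.
\end{proof}

The next two sections show that these are the only limits on the order of convergence.

\subsection{Realizability-only advantage on Sobolev balls}\label{s:advantage}

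\begin{theorem}\label{thm:rates}
For all $N,m\in\mathbb N$, the family $\W$ has the following properties.
\begin{enumerate}
\item[\rm(i)] $\ICG=\AG$, and $e(\ICG)=e(\AG)\asymp N^{-\beta}$.
\item[\rm(ii)] $e(\ICR)\asymp N^{-\beta}+m^{-\beta}$.
\item[\rm(iii)] $e(\AR)\asymp N^{-\beta}+m^{-\alpha}$. The upper bound is attained by a cyclic
agent of total size at most $m$ and period $(s+1)^d+9$.
\end{enumerate}
In particular, there is a constant $C$ such that, whenever $m\ge C$ and $N\ge Cm$,
\[
\ICG=\AG\qquad\text{and}\qquad\ICR<\AR .
\]
\end{theorem}

A task in $\W$ can have a narrow peak anywhere, so finding its peaks takes many samples. It
cannot have many high peaks, so $O(m)$ multiscale coefficients describe it to accuracy
$m^{-\alpha}$. The in-context predictor has to read all the samples that it uses. The agent
instead scans the domain, keeps the large coefficients in $O(m)$ memory slots, and lets the
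predictor read only these slots.

The difficulty is that assigning coefficients to slots is a discontinuous operation. We let each
coefficient reserve an interval of memory whose length grows continuously from $0$ to $4$. Its
value is stored only once the interval has full length, and only well inside that interval. A
slot whose address is changing then always holds the value zero.

Appendix~\ref{a:rates} contains the proof.

\subsection{The value of each round}\label{s:rounds}

The cyclic agent is fully sequential. Our second theorem determines how much interaction is
really required.

\begin{theorem}\label{thm:rounds}
Let $r\in\mathbb N$.
\begin{enumerate}
\item[\rm(i)] For every $\varepsilon>0$ and all $N,m\in\mathbb N$,
\[
c_r\bigl(N^{-\beta}+m^{-\min\{r\beta,\alpha\}}\bigr)\le e(\ARr)\le
C_{r,\varepsilon}\bigl(N^{-\beta}+m^{-\min\{r\beta,\alpha\}+\varepsilon}\bigr).
\]
\item[\rm(ii)] If $r\ge2r_*+3$, then $e(\ARr)\asymp N^{-\beta}+m^{-\alpha}$.
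\end{enumerate}
In particular, if $N\ge m^\kappa$ and $m\to\infty$, then
\[
e(\ARr)=m^{-\min\{r\beta,\alpha\}+o(1)},
\]
and $r_*$ is the least number of rounds with which the order $\alpha$ is reached.
\end{theorem}

The number $r_*$ can be arbitrarily large. For $H^{(d+1)/2}([0,1]^d)$ with $d$ odd, it equals
$d+1$.

To match the lower bound, almost $m^r$ samples must influence the predictor, although each
network reads at most $m$ numbers. This leaves no round for deciding which coefficient goes to
which slot. The agent therefore samples in the first round, and spends the other $r-1$ rounds
adding thresholded coefficients along a fixed sparse pattern. The result is a linear sketch of a
sparse vector, which the predictor has to decode.

The decoder cannot afford a neuron for each coordinate of that vector. It works instead with a
short list of addresses and masses. As in the slot construction, an undecided address carries no
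mass. Such lists can be subtracted from the sketch exactly, by running a sorting network
forwards and then backwards.

Appendix~\ref{a:rounds} contains the proof. We do not know whether the factor $m^\varepsilon$
can be removed for $2\le r\le 2r_*+2$.

\begin{thebibliography}{99}\small
\bibitem{Bak} N.~S. Bakhvalov. On the optimality of linear methods for operator approximation in
convex classes of functions. \emph{USSR Comput. Math. Math. Phys.} 11 (1971), 244--249.
\bibitem{Batcher} K.~E. Batcher. Sorting networks and their applications. \emph{AFIPS Spring
Joint Computer Conference}, 1968.
\bibitem{BGIKS} R. Berinde, A.~C. Gilbert, P. Indyk, H. Karloff and M.~J. Strauss. Combining
geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton
Conference}, 2008. arXiv:0804.4666.
\bibitem{Blelloch} G.~E. Blelloch. Prefix sums and their applications. Technical report,
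Carnegie Mellon University, 1990.
\bibitem{deBoor} C. de Boor. Good approximation by splines with variable knots. In \emph{Spline
Functions and Approximation Theory}, Birkh\"auser, 1973.
\bibitem{BS} S.~C. Brenner and L.~R. Scott. \emph{The Mathematical Theory of Finite Element
Methods}. Third edition, Springer, 2008.
\bibitem{Ching} M. Ching, I. Popescu, N. Smith, T. Ma, W.~G. Underwood and R.~J. Samworth.
Efficient and minimax optimal in-context nonparametric regression with transformers.
arXiv:2601.15014, 2026.
\bibitem{DHM} R.~A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation.
\emph{Manuscripta Math.} 63 (1989), 469--478.
\bibitem{DKLT} R.~A. DeVore, G. Kyriazis, D. Leviatan and V.~M. Tikhomirov. Wavelet compression
and nonlinear $n$-widths. \emph{Adv. Comput. Math.} 1 (1993), 197--214.
\bibitem{Dung} D. D\~ung. Optimal adaptive sampling recovery. \emph{Adv. Comput. Math.} 34
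(2011), 1--41.
\bibitem{GM} S. Gal and C.~A. Micchelli. Optimal sequential and non-sequential procedures for
evaluating a functional. \emph{Appl. Anal.} 10 (1980), 105--120.
\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness
extractors from Parvaresh--Vardy codes. \emph{J. ACM} 56(4), 2009.
\bibitem{Hertrich} J. Hertrich, C. Wald, F. Altekr\"uger and P. Hagemann. Generative sliced MMD
flows with Riesz kernels. \emph{ICLR}, 2024.
\bibitem{Indyk} P. Indyk. Explicit constructions for compressed sensing of sparse signals.
\emph{SODA}, 2008.
\bibitem{KNS} J. Kim, T. Nakamaki and T. Suzuki. Transformers are minimax optimal nonparametric
in-context learners. \emph{NeurIPS}, 2024.
\bibitem{KNP} A. Kratsios, A.~M. Neuman and P. Petersen. Adaptivity under realizability
constraints: comparing in-context and agentic learning. arXiv:2605.04995, 2026.
\bibitem{MS} W. Merrill and A. Sabharwal. The expressive power of transformers with chain of
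thought. \emph{ICLR}, 2024.
\bibitem{NT} E. Novak and H. Triebel. Function spaces in Lipschitz domains and optimal rates of
convergence for sampling. \emph{Constr. Approx.} 23 (2006), 325--350.
\bibitem{Nye} M. Nye et al. Show your work: scratchpads for intermediate computation with
language models. arXiv:2112.00114, 2021.
\bibitem{PV} P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth
functions using deep ReLU neural networks. \emph{Neural Networks} 108 (2018), 296--330.
\bibitem{RVW} T. Roughgarden, S. Vassilvitskii and J.~R. Wang. Shuffles and circuits (on lower
bounds for modern parallel computation). \emph{J. ACM} 65(6), 2018.
\bibitem{Siegel} J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on
Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24, 2023. arXiv:2211.14400.
\bibitem{WWY} S. Wu, Y. Wang and Q. Yao. Agentic in-context learning: what algorithms can
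transformers learn in closed-loop interaction? arXiv:2610.23051, 2026.
\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks} 94 (2017), 103--114.
\end{thebibliography}

\appendix

\section{Elementary network constructions}

Write $t_+=\max\{t,0\}$ and $\clip(t)=\min\{t_+,1\}$. A \emph{circuit} is a directed acyclic
graph whose gates compute an affine function of their inputs, possibly followed by a ReLU. Its
size is the number of wires and gates. The minimum or maximum of two numbers takes $O(1)$ gates.
We use four standard facts.

\begin{enumerate}
\item[(F1)] A circuit of size $E$ and depth $\Delta$ is realized by a network of size
$O(E\Delta)$: carry values from layer to layer using $t=t_+-(-t)_+$. Two networks can be
composed with size at most a constant times the sum of their sizes~\cite{PV}.
\item[(F2)] On $\{0,1\}$, conjunction is $(a+a'-1)_+$ and negation is $1-a$. The leading bit of
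an integer $0\le i<2^L$ is $\clip(i-2^{L-1}+1)$, and the other bits follow by subtraction and
repetition. Hence a map on $L$-bit integers or strings that is computable in time $L^{O(1)}$ is
computed exactly, on such inputs, by a circuit of size $L^{O(1)}$.
\item[(F3)] A fixed polynomial on a fixed cube is approximated uniformly to accuracy
$\eta\in(0,\frac12)$ by a circuit of size $O(\log(1/\eta))$. This follows from the approximate
multiplication in~\cite[Proposition~3]{Yar}.
\item[(F4)] An agent \emph{writes} a point of $\X$ by querying it. It writes a number $a$ from a
known range $[0,R]$ by querying $(a/R,0,\dots,0)$. Later networks read the written value from
the context. We apply $\clip$ to every coordinate of every query map, so that its values lie in
$\X$ on all inputs.
\end{enumerate}

\section{Sparse multiscale representation of the tasks}\label{a:multi}

In the remaining appendices, $j_0$ and $J$ are integers with
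\[
3\le j_0\le J\le\kappa j_0,\qquad\text{and}\qquad b=2^{j_0d}.
\]
Constants do not depend on $j_0$ or $J$. In the upper bounds we may assume that $N$ and $m$
exceed any given constant, since otherwise the zero predictor suffices.

Let $Z_j=(s2^j)^{-1}\mathbb Z^d\cap\X$. Let $I_jf$ be the continuous function that interpolates
$f$ on $Z_j$ and is a polynomial of degree at most $s$ in each variable on every dyadic cube of
side $2^{-j}$. The nodal basis function at $z=a/(s2^j)\in Z_j$ is
\[
\phi_{j,z}(x)=\prod_{l=1}^d\psi_{a_l}\bigl(2^j(x_l-z_l)\bigr).
\]
Here $\psi_a$ is a continuous piecewise polynomial that vanishes outside $(-1,1)$ and depends
only on $a\bmod s$. In particular, $\sum_z|\phi_{j,z}|\le C$. Define
\[
c_{j_0,z}=f(z),\qquad c_{j,z}=f(z)-I_{j-1}f(z)\quad(j_0<j\le J),\qquad
\tau_j=b^{-\alpha}\,2^{-(j-j_0)d\beta/2}.
\]
The interpolation spaces are nested, so
$I_Jf=\sum_{j=j_0}^J\sum_{z\in Z_j}c_{j,z}\phi_{j,z}$.

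A \emph{type} is a triple $\theta=(j,\nu,\sigma)$ with $j_0\le j\le J$,
$\nu\in\{0,\dots,8s-1\}^d$ and $\sigma\in\{-1,1\}$. There are $O(\log b)$ types. Put
\[
Z_\theta=\{a/(s2^j)\in Z_j: a\equiv\nu \bmod 8s\}.
\]
Distinct points of $Z_\theta$ are at $\ell^\infty$-distance at least $8\cdot2^{-j}$. The residue
$\nu$ determines the position of $z\in Z_\theta$ relative to the grid of level $j-1$. Hence
$c_{j,z}$ is a linear combination of the values of $f$ at $k=(s+1)^d+1$ points of $Z_j$, with
repetitions allowed, whose coefficients and offsets from $z$ depend only on $\theta$. We call
these points the \emph{stencil} of $z$.

\begin{lemma}\label{lem:multi}
There are constants $B$ and $C_1$ such that the following hold for every $f\in\W$.
\begin{enumerate}
\item[\rm(a)] All coefficients satisfy $|c_{j,z}|\le B$. The number of $z\in Z_j$ with
$|c_{j,z}|>\tau_j/2$ is at most
\[
K_j=\bigl\lceil C_1b\,2^{-(j-j_0)d\beta p/2}\bigr\rceil .
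\]
\item[\rm(b)] For $z\in Z_\theta$ put $u^\theta_z=B^{-1}(\sigma c_{j,z}-\tau_j)_+\in[0,1]$, and
let
\[
\mathcal S(u)=B\sum_{\theta=(j,\nu,\sigma)}\sigma\sum_{z\in Z_\theta}u^\theta_z\phi_{j,z}.
\]
Then $\|f-\mathcal S(u)\|_\infty\le C(2^{-Jd\beta}+b^{-\alpha})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Bramble--Hilbert estimate~\cite[Section~4.4]{BS} states that, for $s>d/p$ and a dyadic cube
$Q$ of side $2^{-j}$,
\[
\|f-I_jf\|_{L^\infty(Q)}\le C2^{-jd\beta}|f|_{W^{s,p}(Q)} .
\]
Thus $\|f-I_Jf\|_\infty\le C2^{-Jd\beta}$. Together with the Sobolev embedding, the estimate
also gives the bound $B$. For $j>j_0$, summing $p$th powers over the cubes of level $j-1$ yields
$\sum_z|c_{j,z}|^p\le C2^{-jd\beta p}$. The number of coefficients above $\tau_j/2$ is therefore
at most
\[
C\bigl(2^{-jd\beta}/\tau_j\bigr)^p=Cb^{(\alpha-\beta)p}\,2^{-(j-j_0)d\beta p/2},
\]
and $(\alpha-\beta)p=1$. For $j=j_0$, use $|Z_{j_0}|\le(s+1)^db$. This proves (a).

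The number $(c-\tau)_+-(-c-\tau)_+$ differs from $c$ by at most $\tau$. Hence
$\|I_Jf-\mathcal S(u)\|_\infty\le C\sum_j\tau_j\le Cb^{-\alpha}$, which proves (b).
\end{proof}

Let $Z$ be a finite subset of a Euclidean space. A \emph{list} for a vector $u\in[0,1]^Z$ is a
finite sequence of pairs $(z_t,v_t)$, with \emph{addresses} $z_t$ in that space and
\emph{masses} $v_t\in[0,1]$, such that
\[
v_t>0\ \Longrightarrow\ z_t\in Z,\qquad\qquad u_z=\sum_{t:\,z_t=z}v_t\quad(z\in Z).
\]
Addresses of mass zero are unconstrained. This freedom is what allows a list to depend
continuously on $u$.

\begin{lemma}[Prediction from lists]\label{lem:pred}
Fix a list length for each type, and let $T$ be the sum of these lengths. There is a network of
size $O(T)+(\log b)^{O(1)}$ with the following property. Given $x\in\X$ and lists for arbitrary
vectors $\tilde u^\theta\in[0,1]^{Z_\theta}$, it returns $\mathcal S(\tilde u)(x)$ with error at
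most $b^{-\alpha}$.
\end{lemma}

\begin{proof}
Let $W$ be the $8$-periodic function with $W(t)=t$ on $[-2,2]$ and $W(t)=4-t$ on $[2,6]$. For a
type $\theta$ with list $(z_t,v_t)_t$, put
\[
A_\theta(x)=\sum_t\min\bigl\{v_t,(2-2^j\|x-z_t\|_\infty)_+\bigr\},\qquad
\Phi_\theta(x)=\prod_{l=1}^d\psi_{\nu_l}\bigl(W(2^jx_l-\nu_l/s)\bigr).
\]
We claim that $0\le A_\theta\le1$ and
$A_\theta\Phi_\theta=\sum_{z\in Z_\theta}\tilde u^\theta_z\phi_{j,z}$.

If no $z\in Z_\theta$ satisfies $\|x-z\|_\infty<2^{1-j}$, then $A_\theta(x)$ and all
$\phi_{j,z}(x)$ vanish. Otherwise this $z$ is unique, $\Phi_\theta(x)=\phi_{j,z}(x)$, and
$0\le A_\theta(x)\le\tilde u^\theta_z$. If $\|x-z\|_\infty\le2^{-j}$, then
$A_\theta(x)=\tilde u^\theta_z$. If not, then $\phi_{j,z}(x)=0$. This proves the claim.

All the $A_\theta(x)$ are computed by a circuit of constant depth and size $O(T)$. The values
$W(2^jx_l-\nu_l/s)$ are computed exactly by $O(j)$ successive reflections of the argument. On
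$[-2,2]$, each $\psi_a$ is a sum of polynomials in truncations of its argument to fixed
intervals. So $A_\theta\Phi_\theta$ is one of finitely many fixed polynomials, evaluated at
$O(1)$ bounded and exactly computed numbers. Approximate it to accuracy $cb^{-\alpha-1}$ by
(F3), and sum over the types. This second stage has size $(\log b)^{O(1)}$. Compose the two
stages by (F1).
\end{proof}

\section{Proof of Theorem~\ref{thm:rates}}\label{a:rates}

We first assign coefficients to slots. The construction is a continuous form of compaction by
prefix sums~\cite{Blelloch}, and resembles the equidistribution of spline knots~\cite{deBoor}.

Call a pair $(\theta,z)$ with $z\in Z_\theta$ an \emph{item}. Number the items $i=1,\dots,n$,
type by type and lexicographically within each type. Then $n\le C2^{Jd}$. Put
\[
K=\sum_{\theta=(j,\nu,\sigma)}4K_j\le C(b+J)\le Cb .
\]
Split the \emph{slots} $1,\dots,K$ into consecutive ranges
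$\{O_\theta+1,\dots,O_\theta+4K_j\}$, one for each type. For the item $i=(\theta,z)$, set
\[
z_i=z,\qquad u_i=u^\theta_z,\qquad \mu_i=4\clip(2\sigma c_{j,z}/\tau_j-1).
\]
Let $S_i=O_\theta$ if $i$ is the first item of its type, and $S_i=S_{i-1}+\mu_{i-1}$ otherwise.
For a slot $t$, define
\begin{align*}
\zeta_i(t)&=\min\bigl\{z_i,\ (\min\{t-S_i,\ S_i+\mu_i-t\})_+\bigr\}\in[0,1]^d,\\
\omega_i(t)&=\min\{u_i,(t-S_i-1)_+\}-\min\{u_i,(t-S_i-2)_+\}\in[0,1],
\end{align*}
where the outer minimum in the first line is taken coordinatewise.

\begin{lemma}[Continuous allocation]\label{lem:slots}
Let $f\in\W$. For each slot $t$, at most one item has $(\zeta_i(t),\omega_i(t))\ne0$. For each
type $\theta$, the pairs
\begin{equation}\label{eq:slot}
\sum_{i=1}^n\bigl(\zeta_i(t),\omega_i(t)\bigr),\qquad O_\theta<t\le O_\theta+4K_j,
\end{equation}
form a list for $u^\theta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:multi}(a), the numbers $\mu_i$ of type $\theta$ sum to at most $4K_j$. So the
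open intervals $(S_i,S_i+\mu_i)$ of this type lie in $(O_\theta,O_\theta+4K_j)$, and the
intervals of all items are pairwise disjoint. Clearly $\zeta_i$ vanishes outside the interval of
item $i$.

Suppose that $\omega_i(t)>0$. Then $u_i>0$, which forces $\mu_i=4$. Since $u_i\le1$, we also
have $S_i+1<t<S_i+3$. So $t$ lies in the interval of item $i$, at distance more than $1$ from
both ends, and $\zeta_i(t)=z_i$. This proves the first assertion, and shows that a slot of
positive mass has the address of the item that contributes to it.

Finally, $\sum_{t=1}^K\omega_i(t)$ telescopes to $\min\{u_i,(K-S_i-1)_+\}$. This equals $u_i$,
because $K\ge S_i+4$ whenever $u_i>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
All lower bounds follow from Proposition~\ref{prop:lower}. We prove (ii) first.

\medskip\noindent\emph{Proof of (ii).}
Take $J=j_0$ and query $Z_{j_0}$. The pairs $(z,u^\theta_z)$, $z\in Z_\theta$, are lists, and
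they are computed from the context in constant depth and size $O(b)$. By
Lemmas~\ref{lem:multi} and~\ref{lem:pred}, the learner has $O(b)$ queries, size $O(b)$ and error
$O(b^{-\beta})$. Choose $b$ comparable to a sufficiently small multiple of $\min\{N,m\}$.

\medskip\noindent\emph{Proof of (i).}
The upper bound follows from (ii) with $m=N$. The equality is the classical argument
of~\cite{Bak,GM}. Given an agent, let $x_1,\dots,x_N$ be its queries on the task $0$, and put
\[
\varrho=\sup\{\|g\|_\infty: g\in\W,\ g(x_1)=\dots=g(x_N)=0\}.
\]
The agent cannot distinguish $g$ from $-g$, so its error is at least $\varrho$. Now query these
points non-adaptively, and predict at $x$ the midpoint of the values $f(x)$ over all $f\in\W$
consistent with the data. For two such tasks $f,f'$, the function $(f-f')/2$ lies in $\W$ and
vanishes at the query points. The error is therefore at most $\varrho$.

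\medskip\noindent\emph{Proof of (iii).}
The agent runs through cycles $i=1,\dots,n+K$. Let $t(i)\in\{1,\dots,K\}$ be congruent to $i$
modulo $K$. For $i>n$ and for $i\le0$, set $z_i,u_i,\mu_i,S_i$ to zero, so that $\zeta_i$ and
$\omega_i$ vanish. Cycle $i$ consists of the following $k+8=(s+1)^d+9$ queries.
\begin{enumerate}
\item Write $i$, by adding $1$ to the counter of the previous cycle.
\item Write $t(i)$ and $z_i$.
\item Query the $k$ points of the stencil of $z_i$, or query the origin $k$ times if $i>n$.
\item Write $u_i$, $\mu_i$ and $S_i$.
\item Write the point $\hat z_i$ and the number $\hat v_i$ given by
\[
(\hat z_i,\hat v_i)=(\hat z_{i-K},\hat v_{i-K})
+\sum_{i'=i-K+1}^{i}\bigl(\zeta_{i'}(t(i)),\omega_{i'}(t(i))\bigr),
\]
where $(\hat z_i,\hat v_i)=0$ for $i\le0$.
\end{enumerate}
Each query uses only entries at fixed offsets within the last $K+1$ cycles, and the conventions
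for $i\le0$ agree with padding by zeros. It remains to implement each of the $k+8$ queries by
one network that does not depend on $i$.

Step~1 is affine. From the integer $i$, one can compute in time $(\log b)^{O(1)}$ the slot
$t(i)$, the type of item $i$, whether it is the first of its type, and the integer coordinates
of $z_i$ and of its stencil in $Z_J$. By (F2), steps~2 and~3 have size $(\log b)^{O(1)}$.

In step~4, compute for each of the $O(\log b)$ types the values that $u_i$, $\mu_i$ and $S_i$
would have if item $i$ had this type. For $S_i$, also distinguish whether the item is the first
of its type. Each candidate $a$ takes $O(1)$ gates, and we truncate it to $[0,K]$. If
$\chi\in\{0,1\}$ indicates the case to which $a$ belongs, then the sum of the numbers
$\min\{a,K\chi\}$ is the correct value. So this step also has size $(\log b)^{O(1)}$.

Step~5 is a circuit of constant depth and size $O(K)$ in previously written values. Since
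$t(i-K)=t(i)$, induction gives
\[
(\hat z_i,\hat v_i)=\sum_{i'\le i}\bigl(\zeta_{i'}(t(i)),\omega_{i'}(t(i))\bigr).
\]
By Lemma~\ref{lem:slots}, this lies in $[0,1]^{d+1}$ and so can be written. The last $K$ cycles
therefore contain all the pairs \eqref{eq:slot}, at known positions. The predictor applies
Lemma~\ref{lem:pred} to them.

For some constant $C_2$, the agent thus has total size at most $C_2b$ and makes at most
$C_22^{Jd}$ queries. Its error is $O(2^{-Jd\beta}+b^{-\alpha})$. Choose $j_0$ maximal with
$C_2b\le\min\{N,m\}$. Then choose $J$ maximal with $J\le\kappa j_0$ and $C_22^{Jd}\le N$. This
gives $J\ge j_0$. Since $\kappa\beta=\alpha$,
\begin{equation}\label{eq:choice}
2^{-Jd\beta}+b^{-\alpha}\le C(N^{-\beta}+b^{-\alpha})\le C'(N^{-\beta}+m^{-\alpha}).
\end{equation}

Finally, $\alpha>\beta$. So (ii) and (iii) give $e(\AR)<e(\ICR)$ when $m$ and $N/m$ exceed a
constant, and hence $\ICR<\AR$.
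\end{proof}

\section{Proof of Theorem~\ref{thm:rounds}}\label{a:rounds}

The first lemma converts a list into the vector that it represents, at nearly linear cost.
Sorting is a known way to evaluate sums of one-dimensional distance kernels;
see~\cite{Hertrich}. Here we also need to undo the sorting with ReLU gates.

\begin{lemma}[Continuous routing]\label{lem:route}
Let $T,M\in\mathbb N$. There is a circuit of size $(T+M)\log^{O(1)}(T+M)$ and depth
$\log^{O(1)}(T+M)$ with the following property. Let
$(a_t,v_t)_{t\le T}\in(\mathbb R\times[0,1])^T$ satisfy $a_t\in\{1,\dots,M\}$ whenever $v_t>0$.
On this input the circuit returns $\bigl(\sum_{t:\,a_t=h}v_t\bigr)_{h=1}^M$ exactly.
\end{lemma}

\begin{proof}
For $w\in\mathbb R^\ell$, put $G_w(\xi)=\sum_i(\xi-w_i)_+$. We first compute all the values
$G_w(w_i)$ from $w$.

Batcher's sorting network~\cite{Batcher} sorts $w$ with $O(\log^2\ell)$ layers of disjoint
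comparators $(a,a')\mapsto(a\wedge a',a\vee a')$, where $\wedge$ and $\vee$ denote minimum and
maximum. For the sorted entries,
\[
G_w(w_{(i)})=i\,w_{(i)}-\sum_{l\le i}w_{(l)} .
\]
All these prefix sums are computed by doubling, in size $O(\ell\log\ell)$ and depth
$O(\log\ell)$. Now pass through the comparators in reverse order. The function $G_w$ is
nondecreasing and $\ell$-Lipschitz, so
\[
G_w(a)=\min\bigl\{G_w(a\vee a'),\ G_w(a\wedge a')+\ell\,(a-a\wedge a')\bigr\}.
\]
Indeed, if $a\le a'$, the second term equals $G_w(a)$ and the first is no smaller. If $a>a'$,
the first term equals $G_w(a)$ and the second is no smaller. The same formula holds with $a$ and
$a'$ exchanged. Thus $O(1)$ gates recover the values of $G_w$ at the inputs of a comparator from
its values at the outputs. At the end we have $G_w(w_i)$ for every $i$.

Put $\xi_h=h+\frac12$ for $0\le h\le M$, and apply this construction to
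\[
w=(a_1,\dots,a_T,\xi_0,\dots,\xi_M),\qquad
w'=(a_1+\tfrac{v_1}2,\dots,a_T+\tfrac{v_T}2,\xi_0,\dots,\xi_M).
\]
Terms with $v_t=0$ cancel in $G_w-G_{w'}$. For the other terms, $a_t$ is an integer and
$v_t/2\le\frac12$. Hence
\[
G_w(\xi_h)-G_{w'}(\xi_h)=\frac12\sum_{t:\,a_t\le h}v_t .
\]
Take differences in $h$ and multiply by $2$.
\end{proof}

We use the following result of Guruswami, Umans and Vadhan~\cite[Theorem~1.3]{GUV}. Fix $a>0$.
For all $L\in\mathbb N$, $2\le H\le2^L$ and $\eta\in(0,1)$, there is a map
$\Gamma:\{0,1\}^L\times\{1,\dots,D\}\to\{1,\dots,M_0\}$ with
\[
D=O(L\log H/\eta)^{1+1/a},\qquad M_0\le D^2H^{1+a},
\]
which is computable in time polynomial in $L+\log D$ and satisfies
\begin{equation}\label{eq:expand}
|\Gamma(U\times\{1,\dots,D\})|\ge(1-\eta)D|U|\qquad\text{whenever }|U|\le H .
\end{equation}

\begin{lemma}[A sparse sketch with a small ReLU decoder]\label{lem:sketch}
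Fix $A\ge1$ and $\varepsilon\in(0,1)$, and let constants depend on them. Let $H\ge2$ and
$\log_2H\le L\le A\log_2H$ be integers. There are a $0$--$1$ matrix $\mathbf M$, with columns
indexed by $\{0,1\}^L$, and a network with the following properties.
\begin{enumerate}
\item[\rm(a)] The matrix has $O(H^{1+\varepsilon})$ rows and $O(H^\varepsilon)$ ones in each
column. The size and the output length of the network are $O(H^{1+\varepsilon})$.
\item[\rm(b)] Let $u\in[0,1]^{\{0,1\}^L}$ have at most $H$ nonzero entries. The network maps
$\mathbf Mu$ to a list for a vector $\tilde u$ with $0\le\tilde u\le u$ and
$\|u-\tilde u\|_1\le H^{-A}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Gamma$ with $a=\varepsilon/2$ and $\eta=1/(4L)$, so that $D=(\log H)^{O(1)}$. Place the
label $i\in\{0,1\}^L$ in the $D$ distinct \emph{buckets} $(e,\Gamma(i,e))$, $1\le e\le D$. There
are $M=DM_0\le H^{1+\varepsilon/2}(\log H)^{O(1)}$ buckets. By \eqref{eq:expand}, a set $U$ of
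at most $H$ labels meets at least $(1-\eta)D|U|$ of them. For a bucket $h$, the matrix computes
\[
y_h=\sum_{i\in h}u_i,\qquad y_{h,l}=\sum_{i\in h:\ i_l=1}u_i\quad(1\le l\le L).
\]
It has $M(L+1)$ rows and at most $D(L+1)$ ones in each column.

\medskip\noindent\emph{Each bucket proposes an address and a mass.}
Put $\delta=H^{-A}/(4M)$, and compute
\[
\lambda_{h,l}=\min\{y_{h,l},\,y_h-y_{h,l}\},\qquad
v_h=\Bigl(y_h-2\sum_{l=1}^L\lambda_{h,l}-\delta\Bigr)_+,\qquad
a_{h,l}=\clip\Bigl(\frac{2y_{h,l}-y_h}{\delta}\Bigr).
\]
Suppose that $v_h>0$. Then $|2y_{h,l}-y_h|=y_h-2\lambda_{h,l}>\delta$ for every $l$. So
$a_{h,l}\in\{0,1\}$ is the value of the $l$th bit that carries the majority of the mass in $h$.
Every label in $h$ other than $a_h=(a_{h,l})_l$ has a minority value in some bit, so these
labels have total mass at most $\sum_l\lambda_{h,l}$. The remaining mass is at least
$y_h-\sum_l\lambda_{h,l}\ge v_h>0$. Hence $a_h$ belongs to $h$, and $u_{a_h}\ge v_h$.

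Each label lies in exactly $D$ buckets. It follows that the pairs $(a_h,v_h/D)$ form a list for
a vector $w$ with $0\le w\le u$.

\medskip\noindent\emph{The proposals remove about half of the mass.}
Let $u_h^*$ be the largest entry of $u$ in $h$, or zero if $h$ is empty. For each bit, one of
its two values carries mass at least $u_h^*$. Thus $\lambda_{h,l}\le y_h-u_h^*$. We have
$\sum_hy_h=D\|u\|_1$. Expansion of the level sets of $u$ gives, as in~\cite[Lemma~9]{BGIKS},
\[
\sum_hu_h^*=\int_0^1\#\bigl\{h: h\text{ meets }\{i:u_i>t\}\bigr\}\,dt\ge(1-\eta)D\|u\|_1 .
\]
Therefore
\[
\sum_hv_h\ge D\|u\|_1-2L\eta D\|u\|_1-M\delta=\tfrac12D\|u\|_1-M\delta,
\]
and so
\begin{equation}\label{eq:half}
\|u-w\|_1\le\tfrac12\|u\|_1+M\delta .
\end{equation}

\medskip\noindent\emph{The sketch can be updated exactly.}
For each $h$ and $e$, apply to $a_h$ the circuit from (F2) that computes the indices of the
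$L+1$ rows of the bucket $(e,\Gamma(a_h,e))$. Pair the index of the total row with the mass
$v_h/D$. Pair the index of the $l$th bit row with the mass $\min\{v_h/D,a_{h,l}\}$.

If $v_h>0$, then $a_h$ is a bit string, and all these indices are correct. If $v_h=0$, the
indices may be arbitrary real numbers, but all the masses are zero. Lemma~\ref{lem:route}
therefore applies to these $MD(L+1)$ pairs and returns $\mathbf Mw$. Subtraction gives
$\mathbf M(u-w)$.

\medskip\noindent\emph{Iteration.}
The residual $u-w$ is nonnegative and its support lies in that of $u$, so the step can be
repeated. By \eqref{eq:half}, the residual after $R$ steps has $\ell^1$-norm at most
$2^{-R}H+2M\delta$. This is at most $H^{-A}$ for $R=\lceil(A+1)\log_2H\rceil+1$. The
concatenation of the $R$ lists is the required list. The whole circuit has size
$M(\log H)^{O(1)}$ and depth $(\log H)^{O(1)}$. By (F1), it is realized by a network of size
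$O(H^{1+\varepsilon})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
The lower bounds follow from Proposition~\ref{prop:lower}.

\medskip\noindent\emph{Proof of (i).}
Constants may now depend on $r$ and $\varepsilon$, and we may take $\varepsilon<1$. If $r=1$ or
$N\le m$, the in-context learner of Theorem~\ref{thm:rates}(ii) suffices. Assume that $r\ge2$
and $N>m$. In addition to $j_0\le J\le\kappa j_0$, we require
\begin{equation}\label{eq:Jr}
2^{Jd}\le b^r .
\end{equation}

Put $H=K_{j_0}\asymp b$. By Lemma~\ref{lem:multi}(a), every $u^\theta$ has at most $H$ nonzero
entries. Label each node by the binary expansions of its integer coordinates in $Z_J$, padded to
a common length $L$ with $\log_2H\le L=O(\log H)$. The node is then a linear function of its
label. Extend $u^\theta$ by zero to all labels. Take $\mathbf M$ from Lemma~\ref{lem:sketch},
with a constant $A\ge\alpha+1$ large enough that $L\le A\log_2H$.

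Each entry of each $\mathbf Mu^\theta$ is a sum of numbers $u^\theta_z$, $z\in Z_\theta$, over a
set that does not depend on $f$. There are $O(b^{1+\varepsilon}\log b)$ such sums, with
$O(2^{Jd}b^\varepsilon)$ terms altogether. Split each sum into as few \emph{chunks} of at most
$b^{r-1}$ terms as possible. By \eqref{eq:Jr}, the number of chunks is
\[
O\bigl(b^{1+\varepsilon}\log b+2^{Jd}b^{\varepsilon}/b^{r-1}\bigr)=O(b^{1+\varepsilon}\log b).
\]

In round $1$, the agent queries $Z_J$. In rounds $2,\dots,r$, it adds up every chunk along a
tree of depth $r-1$ and fan-in at most $b$. A query in round $2$ computes at most $b$ numbers
$u^\theta_z$ from their stencils and writes their sum. A query in a later round writes the sum
of at most $b$ numbers from the preceding round. All these sums lie in $[0,H]$, and every query
map has size $O(b)$.

A chunk with $\ell$ terms takes at most
$\sum_{i=1}^{r-1}\lceil\ell/b^i\rceil\le r(1+\ell/b)$ queries. Since $\varepsilon<1$, the total
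number of queries is at most $C_3(2^{Jd}+b^{1+2\varepsilon})$ for a constant $C_3$.

The predictor reads the chunk sums and adds them to obtain every $\mathbf Mu^\theta$. It applies
the network of Lemma~\ref{lem:sketch} to each type in parallel, converts labels into nodes, and
applies Lemma~\ref{lem:pred}. An address of positive mass lies in the support of $u^\theta$, so
it is the label of a point of $Z_\theta$, as that lemma requires. The predictor has size
$O(b^{1+\varepsilon}\log b)$. After enlarging $C_3$, all networks have size at most
$C_3b^{1+2\varepsilon}$. Moreover,
\[
\|\mathcal S(u)-\mathcal S(\tilde u)\|_\infty\le
C\sum_\theta\|u^\theta-\tilde u^\theta\|_1\le CH^{-A}\log b\le Cb^{-\alpha}.
\]
By Lemma~\ref{lem:multi}(b), the error of the agent is $O(2^{-Jd\beta}+b^{-\alpha})$.

Choose $j_0$ maximal with $2C_3b^{1+2\varepsilon}\le m$. Then choose $J$ maximal subject to
$J\le\kappa j_0$, \eqref{eq:Jr} and $2C_32^{Jd}\le N$. Since $N>m$, the value $J=j_0$ satisfies
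these conditions, so $J\ge j_0$. Both budgets are respected, and the error is at most
\[
C\bigl(N^{-\beta}+b^{-r\beta}+b^{-\alpha}\bigr)\le
C'\bigl(N^{-\beta}+m^{-\min\{r\beta,\alpha\}/(1+2\varepsilon)}\bigr).
\]
The last exponent differs from $-\min\{r\beta,\alpha\}$ by at most $2\alpha\varepsilon$. As
$\varepsilon$ is arbitrary, (i) follows.

\medskip\noindent\emph{Proof of (ii).}
We compute the lists \eqref{eq:slot} in parallel. Put $R=r_*+1$. For large $b$, the number of
items satisfies $n\le Cb^\kappa\le b^R$.

In round $1$, query $Z_J$. Each $u_i$ and $\mu_i$ can now be computed from the context with
$O(1)$ gates. Within each type, group the items into consecutive aligned blocks of lengths
$b,b^2,\dots,b^{R-1}$. In rounds $2,\dots,R$, write the sums of the $\mu_i$ over these blocks,
one length in each round. Each such query adds at most $b$ numbers.

In round $R+1$, write every $S_i$. By the base-$b$ expansion of the position of $i$ within its
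type, $S_i-O_\theta$ is a sum of at most $Rb$ block sums and individual numbers $\mu_{i'}$.

In rounds $R+2,\dots,2R+1$, add up \eqref{eq:slot} for each slot along a tree of depth $R$ and
fan-in at most $b$. The first level computes the terms $\zeta_i(t)$ and $\omega_i(t)$ from the
samples and the written $S_i$. By Lemma~\ref{lem:slots}, all partial sums lie in $[0,1]^{d+1}$,
so each can be written with two queries. These trees take at most $2RK(1+n/b)=O(2^{Jd})$
queries. The predictor applies Lemma~\ref{lem:pred}.

The agent has $2R+1=2r_*+3$ rounds, $O(2^{Jd})$ queries, size $O(b)$ and error
$O(2^{-Jd\beta}+b^{-\alpha})$. Choosing $j_0$ and $J$ as for \eqref{eq:choice} proves (ii).

Finally, $N\ge m^\kappa$ implies $N^{-\beta}\le m^{-\alpha}$, and $r\beta\ge\alpha$ holds exactly
when $r\ge r_*$. The last assertion of the theorem therefore follows from (i).
\end{proof}

\end{document}
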